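# Phase Retrieval with Convolutional ReLU Network Priors of Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known uniqueness theorems for Fourier phase retrieval with a generative prior require a dense, generic last layer, which convolutional networks do not have. We remove this requirement. Consider a convolutional ReLU network with arbitrary fixed weights, driven by a Gaussian latent field, whose pixels obey no fixed linear relation. We prove that if it has less than one half of a degree of freedom per pixel, then almost surely a large output is determined by its power spectrum, up to a shift, two signs and a twin image. Uniqueness holds among all outputs when the network is injective, and among outputs of no larger local dimension in general. The threshold one half is sharp. No masks are used, and the image is only flattened and padded to the next prime length. We also bound the ambiguity of every signal in any semi-algebraic prior with low-dimensional patches. Both results rest on an extension of Tao's uncertainty principle from sparse vectors to such priors.

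## 1 Introduction

The *phase retrieval problem* asks for a signal $x\in\mathbb R^N$ given its power spectrum, the squared magnitudes of its discrete Fourier transform. It lies at the heart of X-ray crystallography and diffraction imaging. The power spectrum carries only about $N/2$ numbers, so a prior on $x$ is indispensable.

Motivated by generative models, Bendory, Dym, Edidin and Suresh [3] studied semi-algebraic priors of dimension at most $N/2$. They proved that almost every signal in such a prior is determined up to sign, once the prior has been moved by a generic linear map. For a ReLU network, this means that the last layer is a generic dense matrix. Similar hypotheses underlie the extension to compact groups [4], the stability results for networks in [2], and the results on generic bases in [7]. The guarantees of [12] assume random weights and Gaussian measurements.

Genericity is a strong hypothesis here, since it turns Fourier measurements into generic ones. The generators used in imaging are convolutional. They are local, they commute with shifts, and the number of their weights does not grow with the image. A generic linear map destroys all three properties.

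Much less is known for priors that are tied to the pixel grid. The classical theorem of Hayes [13] needs oversampling. Without oversampling, attention has centered on sparse signals, for which there are the uniqueness conjectures of [5] and local stability up to sparsity $N^{1-\varepsilon}$ [18]. To our knowledge, no uniqueness theorem was available in this setting for convolutional generators, even with generic weights.

In this paper we show that locality can replace genericity, with no loss in the threshold $N/2$.

### 1.1 Mathematical preliminaries and notation

Signals are indexed by $\mathbb Z_N$. We write $\hat x[k]=\sum_m x[m]\omega^{km}$ with $\omega=e^{-2\pi i/N}$, and set $(\tau^mx)[i]=x[i-m]$ and $\check x[i]=x[-i]$. A *filter* is a finitely supported real function on $\mathbb Z^d$. Convolution is written as a product, so filters form the Laurent polynomial ring $\mathbb R[\mathbb Z^d]$. Distances are taken in the maximum norm.

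**Generators.** Fix a dimension $d$, a number of channels $c$, a stride $s$ and a radius $r$, and put $\Lambda=s\mathbb Z^d$. A *convolutional generator* $F$ maps latent fields $z=(z_t)_{t\in\Lambda}$, with $z_t\in\mathbb R^c$, to $\mathbb R^{\mathbb Z^d}$. We require that:

- $F$ commutes with shifts by $\Lambda$;
- each pixel $F(z)[m]$ is a continuous piecewise affine function, with finitely many polyhedral cells, of the $z_t$ with $|t-m|\le r$.

This covers networks built from convolutions, upsampling, max-pooling, skip connections, biases and ReLU or leaky ReLU activations, with any weights. A random field $z$ always has independent standard Gaussian entries.

The *rate* of $F$ is its number of degrees of freedom per pixel,
$$\alpha=\lim_{Q}\frac1{|Q|}\,\mathbb E\operatorname{rank}\frac{\partial (F(z)|_Q)}{\partial z}\le \frac c{s^d}.$$
The limit is over growing cubes and exists by subadditivity. We call $F$ *nondegenerate* if no nontrivial finite linear combination of pixels is constant. Equivalently, every finite set of pixels has a nonsingular covariance matrix.

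**Finite images.** Let $\Omega=\{0,\dots,n-1\}^d$, where $n$ runs through any infinite set of sizes. Let $F_n$ be a continuous piecewise affine map from finitely many latent vectors to $\mathbb R^\Omega$. We assume that it agrees with $F$ at pixels farther than $r$ from the complement of $\Omega$, and that the other pixels depend only on the $z_t$ within $2r$ of that complement. This allows cropping, as well as zero or circular padding inside the network.

Let $N$ be the least prime with $N\ge n^d$, so that $N=(1+o(1))n^d$. We flatten images by the homomorphism
$$\pi(m)=m_1+nm_2+\dots+n^{d-1}m_d \bmod N,$$
and fill the remaining entries with zeros. Filters act on $\mathbb R^N$ through $\pi$, which we usually omit from the notation. For $d\ge2$, the discrete Fourier transform of the flattened image samples the $d$-dimensional transform on a slightly sheared grid.

The prior $\mathcal M_n\subset\mathbb R^N$ is the range of $F_n$. It is the union of finitely many *pieces*, the images of the closed full-dimensional cells on which $F_n$ is affine. The *rank* of $y\in\mathcal M_n$ is the least dimension of a piece containing $y$.

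**Trivial ambiguities.** Given a nonzero filter $b$, the *twin* $x^\sharp$ of $x$ has the same mean as $x$ and satisfies
$$\widehat{x^\sharp}[k]=\frac{\hat b[k]}{\hat b[-k]}\,\hat x[-k],\qquad k\ne0.$$
It is well defined for large $n$ by Lemma 2.3. In other words, the twin of $b\xi$ is $b\check\xi$, and $b=1$ gives the usual reflection. We write $y\sim x$ if $y$ is obtained from $x$ or $x^\sharp$ by a cyclic shift, possibly followed by a change of the global sign and of the sign of the mean. At most $8N$ signals are equivalent to $x$, and they share its power spectrum.

### 1.2 Main results

Our main result places no genericity condition on the weights.

**Theorem 1.1.** *Let $F$ be a nondegenerate convolutional generator of rate $\alpha$. There is a filter $b$, depending only on $F$, such that for almost every $z$ and all sufficiently large $n$, the signal $x=F_n(z)$ satisfies the following.*

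1. *If $\alpha<1/2$, then every $y\in\mathcal M_n$ that has the power spectrum of $x$ and satisfies $\operatorname{rank}y\le\operatorname{rank}x$ is equivalent to $x$.*
2. *If $\alpha>1/2$, then the piece containing $x$ contains a continuum of signals with the power spectrum of $x$.*

Thus, below the threshold, any solution of least rank is the true signal. The three qualifications in the statement cannot simply be dropped.

- *Nondegeneracy.* Inserting two zeros between the samples of a one-dimensional field gives a degenerate generator of rate $1/3$. Flipping roots of the $z$-transform produces exponentially many solutions.
- *Rank.* Soft thresholding at level one has rate below $1/2$, but its range contains every image.
- *The filter $b$.* If the prior consists of sparse signals blurred by $b$, then $b\xi$ and $b\check\xi$ cannot be distinguished.

Our second result concerns every signal in a general semi-algebraic prior. It replaces the condition $N\ge2M$ of [3] by the same inequality on patches.

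**Theorem 1.2.** *Let $N$ be an odd prime, let $\emptyset\ne Q\subset\{0,\dots,D-1\}$ with $D\le N$, and let $\mathcal M\subset\mathbb R^N$ be a semi-algebraic set with*
$$\frac1N\sum_{m\in\mathbb Z_N}\dim\mathcal M|_{m+Q}\le\frac{|Q|}2 .$$
*Then the signals in $\mathcal M$ with any given power spectrum form a set of dimension less than $D$.*

Here $\dim\mathcal M$ may be proportional to $N$, while the bound depends only on the patch. The order of the bound is optimal, as the span of $\lfloor D/4\rfloor$ sine and cosine pairs shows.

### 1.3 Applications

If $F_n$ is injective, all pieces have the same dimension and the rank condition is automatic.

**Corollary 1.3 (Upsampling networks).** *Let $F$ be nondegenerate with $2c<s^d$, and suppose the maps $F_n$ are injective. For almost every $z$ and all large $n$, the power spectrum determines $F_n(z)$ in the whole range of $F_n$, up to equivalence.*

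A minimal example has $d=c=1$ and $s=3$, and maps $z_t$ to the three pixels $z_t$, $\max(z_t,0)$ and $\max(z_t-1,0)$.

When $s=1$, every nonconstant generator is nondegenerate. Indeed, a nonzero filter cannot be orthogonal to all shifts of a nonzero Jacobian column, because $\mathbb R[\mathbb Z^d]$ is a domain.

**Corollary 1.4 (Shift-equivariant networks).** *Theorem 1.1 holds for every nonconstant generator of stride one.*

This includes convolutional sparse coding with any fixed nonzero dictionary, where the codes are thresholded Gaussian fields. Its rate is at most the expected number of active coefficients per pixel.

### 1.4 Organization of the paper

Section 2 proves the uncertainty principle behind both theorems, and Section 3 deduces Theorem 1.2. Section 4 reduces Theorem 1.1 to three propositions, which are proved in Sections 5–7. Section 8 lists open questions.

## 2 Common strategy for both proofs

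### 2.1 The power spectrum as a quadratic map

The power spectrum extends to the quadratic map
$$\tilde P(v)=\big(\hat v[k]\,\hat v[-k]\big)_{0\le k\le (N-1)/2}$$
on $\mathbb C^N$. A zero of $\tilde P$ has at most $(N-1)/2$ nonzero Fourier coefficients. Both proofs begin by showing that a local prior contains few such vectors.

We will use the standard fact that a homogeneous quadratic map with no nontrivial complex zero is finite. In particular, it sends a $j$-dimensional affine subspace onto an irreducible closed set of dimension $j$.

### 2.2 An uncertainty principle for patches

Let $N$ be prime. Chebotarev's theorem states that every minor of $(\omega^{km})$ is nonzero. Equivalently, a vector with $K\ge1$ nonzero entries has fewer than $K$ vanishing Fourier coefficients [16]. We extend this by combining reduction modulo $N$, as in [8, 16], with the folded Wronskian argument of Guruswami and Kopparty [11].

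**Lemma 2.1.** *Let $\Bbbk$ be a field of characteristic $N$. Let $f_1,\dots,f_D\in\Bbbk[T]$ be linearly independent, of degrees less than $k\le N$, and let $W$ be their span.*

1. *For $h\neq0$, the determinant $\det\big(f_i(T+jh)\big)_{1\le i\le D,\,0\le j<D}$ is nonzero.*
2. *For $Q\subset\{0,\dots,D-1\}$, we have $\sum_{m\in\mathbb Z_N}\dim W|_{m+Q}\ge|Q|(N-k+1)$.*

*Proof.* We may assume that the $f_i$ are monic, of distinct degrees $d_i$. Column operations replace the $j$-th shift by the $j$-th finite difference. The coefficient of $T^{\sum d_i-\sum j}$ in the determinant is then a power of $h$ times
$$\det\big(d_i(d_i-1)\cdots(d_i-j+1)\big)=\prod_{i<i'}(d_{i'}-d_i)\ne0 .$$

For (2), take $h=1$. The columns indexed by $Q$ contain a nonzero maximal minor, of degree at most $|Q|(k-1)$. At $T=m$ it vanishes to order at least its corank, which is at least $|Q|-\dim W|_{m+Q}$. Summing over $m$ gives the claim. ∎

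The link with the Fourier transform is as follows. Identify $v$ with $v(X)=\sum_{m=0}^{N-1}v[m]X^m$. Then $\hat v$ is supported in a set $\Sigma$ of size $k$ exactly when
$$v(X)=q(X)\prod_{j\notin\Sigma}(X-\omega^j),\qquad\deg q<k.\tag{2.1}$$
In characteristic $N$, the root $\omega$ becomes $1$ and the product becomes $(X-1)^{N-k}$, *whatever $\Sigma$ is*. Divisibility by this power means that $\sum_mv[m]m^j=0$ for $0\le j<N-k$. Value tables of polynomials of degree less than $k$ satisfy these equations, because $\sum_{m\in\mathbb Z_N}m^i=0$ for $0\le i<N-1$. By dimension, they are the only solutions.

**Proposition 2.2.** *Let $W\subset\mathbb C^N$ be a subspace of dimension at least $D$ whose Fourier transforms are supported in a common set of $k$ frequencies. Then for $Q\subset\{0,\dots,D-1\}$,*
$$\sum_{m\in\mathbb Z_N}\dim W|_{m+Q}\ge|Q|(N-k+1).$$

The case $D=1$ is Tao's inequality.

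*Proof.* Extend the $N$-adic valuation to $\mathbb C$. In a basis matrix of $W$, choose a maximal minor of least valuation and change basis so that this submatrix is the identity. The new basis has entries in the valuation ring and stays independent after reduction. Ranks on patches cannot increase under reduction. By (2.1), the reduced vectors are value tables of polynomials of degree less than $k$, so Lemma 2.1 applies. ∎

**Lemma 2.3.** *If $e$ is a fixed nonzero filter and $n$ is large, then $\hat e[k]\ne0$ for all $k\neq0$.*

*Proof.* The entries of $e$ generate a finitely generated field $\mathbb F$, whose algebraic elements form a number field of some degree $C$. A zero at $k\ne0$ gives a zero at each of the at least $(N-1)/C$ conjugates of $\omega^k$ over $\mathbb F$. For large $n$ this contradicts Chebotarev's theorem. ∎

## 3 Proof of Theorem 1.2

Suppose that the set in question has dimension $f\ge D$. Let $Y\subset\mathbb C^N$ be its Zariski closure, and let $Y_\infty$ be the cone cut out by the top-degree forms of all polynomials vanishing on $Y$. Both have dimension $f$.

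The projection of $Y_\infty$ to a patch $m+Q$ lies in the corresponding cone for the Zariski closure of $\mathcal M|_{m+Q}$. Its dimension is therefore at most $\dim\mathcal M|_{m+Q}$.

Since $\tilde P$ is constant on $Y$, it vanishes on $Y_\infty$. Hence an $f$-dimensional component of $Y_\infty$ has its Fourier transforms supported in a fixed set of $(N-1)/2$ frequencies. The same holds for its tangent space $W$ at a general point, and $\dim W|_{m+Q}\le\dim\mathcal M|_{m+Q}$ for all $m$. Proposition 2.2 gives
$$\sum_m\dim\mathcal M|_{m+Q}\ge|Q|\,\frac{N+3}2,$$
contrary to the hypothesis. ∎

## 4 Proof of Theorem 1.1

The letter $\delta$ denotes a positive constant, independent of $n$, that may change from line to line. The *bulk* consists of the points of $\Omega$ whose distance from the complement exceeds a constant, chosen large enough for the bounded neighborhoods under discussion. It contains all but $o(N)$ points of $\mathbb Z_N$.

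### 4.1 Patterns and responses

A field $z$ is *regular* if every pixel of $F$ is affine near $z$. Almost every field is regular. A *pattern* $\vartheta$ is a finite set $Q\subset\mathbb Z^d$ together with an affine map that agrees with $F|_Q$ near some regular field. It *occurs at* $t\in\Lambda$ if the two maps agree near $\tau^{-t}z$. This event has probability $p_\vartheta>0$ and involves only latent vectors within distance $r$ of $t+Q$. Each $Q$ carries finitely many patterns.

Let $S_\vartheta\subset\mathbb Z_N$ be the set of bulk points where $\vartheta$ occurs, and let $S_0=\pi(\Lambda\cap\Omega)$.

At a regular field, each nonzero Jacobian column belonging to $z_t$ has the form $\tau^t\beta$, where $\beta$ lies in a fixed finite set of filters. We call these filters *responses*.

Almost surely $z$ is interior to a cell of $F_n$. Let $A$ be the affine hull of the corresponding piece. Let $V$ be its direction space, which is spanned by the Jacobian columns of $F_n$.

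**Lemma 4.1.** *Almost surely, as $n\to\infty$:*

1. *$\dim V=(\alpha+o(1))N$.*
2. *$|S_\vartheta|=p_\vartheta|S_0|+o(N)$ for every pattern $\vartheta$.*
3. *For any patterns $\vartheta,\vartheta'$ there is a finite $Y\subset\mathbb Z^d$ such that, uniformly in $m\notin\pi(Y)$,*
$$|S_\vartheta\cap(S_{\vartheta'}+m)|=p_\vartheta p_{\vartheta'}|S_0\cap(S_0+m)|+o(N).$$

*Proof.* In (1) we may replace $F_n$ by $F|_\Omega$, which changes $o(N)$ rows of the Jacobian. In (3), let $Y$ contain all displacements at which the two patterns share a latent vector. The expectations are then as stated.

Each quantity depends on $O(N)$ independent vectors and changes by $O(1)$ when one of them is resampled. By McDiarmid's inequality, a deviation of $\eta N$ has probability exponentially small in $N$. Conclude with a union bound over $m$ and the Borel–Cantelli lemma. ∎

**Lemma 4.2.**

1. *For every filter $\kappa\ne0$ there are a response $\beta$ and $t\in\Lambda$ with $\langle\kappa,\tau^t\beta\rangle\ne0$.*
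2. *There is a filter $a\ne0$ such that every $\tau^ma$, $m\in\mathbb Z^d$, is a linear combination of filters $\tau^t\beta$, with $\beta$ a response, $t\in\Lambda$ and $|t-m|=O(1)$.*

*Proof.* If (1) fails, the continuous piecewise affine function $\langle\kappa,F(z)\rangle$ has zero gradient almost everywhere. It is then constant, contrary to nondegeneracy.

For (2), view $\mathbb R[\mathbb Z^d]$ as a free module of rank $s^d$ over $\mathbb R[\Lambda]$. If the responses generated a submodule of smaller rank, a nonzero module map to $\mathbb R[\Lambda]$ would annihilate them. Its constant coefficient would be a functional $\langle\kappa,\cdot\rangle$ violating (1). So the quotient by this submodule is annihilated by some nonzero $a\in\mathbb R[\Lambda]$. The bound on $t-m$ follows by treating one $m$ in each class modulo $\Lambda$. ∎

### 4.2 Reduction to three propositions

Assume $\alpha<1/2$. The first proposition improves the bound of Proposition 2.2 to exact vanishing on a random piece.

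**Proposition 4.3.** *Almost surely, every nonconstant vector in the complex span of $A$ has at most $(\alpha+o(1))N$ vanishing Fourier coefficients, uniformly in the vector.*

The second is a deterministic criterion for linear priors. Let $\mathcal H=\mathbb C^N/\mathbb C\mathbf 1$, with coordinates $\ell_k(v)=\hat v[k]$ for $k\ne0$. Let $P=(\ell_k\ell_{-k})_{1\le k\le(N-1)/2}$, and let $B$ be the symmetric bilinear map with $B(v,v)=P(v)$. For subspaces, $B(L,L')$ denotes the span of the values of $B$.

**Proposition 4.4.** *Let $L\subset\mathcal H$ have dimension $M$, and let $Z$ be the largest number of forms $\ell_k$ that vanish at a nonzero vector of $L$. Suppose that:*

- *(i) $2Z+3<N$;*
- *(ii) any $2(Z-M+2)$ or fewer of the $\ell_k$ are linearly independent on $L$;*
- *(iii) $\dim B(L,L)>M+3$.*

*Let $L'\subset\mathcal H$ be a subspace with $\overline{P(L')}=P(L)$. Then there are finitely many linear maps $U:L\to L'$, each of the form*
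$$\ell_k\circ U=\gamma_k\ell_{\epsilon_kk},\qquad\gamma_k\gamma_{-k}=1,\qquad\epsilon_k=\epsilon_{-k}\in\{\pm1\},\tag{4.1}$$
*with the following property. For $x$ outside a proper Zariski closed cone in $L$, every $y\in L'$ with $P(y)=P(x)$ equals $Ux$ for one of these maps.*

The third identifies the maps (4.1) that can carry a random piece into another piece.

**Proposition 4.5.** *There is a nonzero filter $b$, depending only on $F$, such that almost surely the following holds for large $n$. Let $V'$ be the direction space of a piece with $\dim V'\le\dim V$. Let $U$ be an operator on $\mathcal H$ of the form (4.1) with $\gamma_{-k}=\overline{\gamma_k}$. If $UV\subset V'$ modulo constants, then $U$ is $v\mapsto\pm\tau^mv$ or $v\mapsto\pm\tau^mv^\sharp$ for some $m$.*

*Proof of Theorem 1.1.* Given the cell containing $z$, the law of $x$ is absolutely continuous on $A$. So $x$ almost surely avoids any finite family of proper algebraic subsets of $A$ determined by that cell. In particular, $\operatorname{rank}x=\dim A$.

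If $\alpha>1/2$, then $\dim A>(N+1)/2$ for large $n$, and part (2) follows from the constant rank theorem.

Let $\alpha<1/2$, and let $L\subset\mathcal H$ be the image of the complex span of $A$. We check the hypotheses of Proposition 4.4. Since $Z\ge M-1$, Lemma 4.1 and Proposition 4.3 show that $M$ and $Z$ are both $(\alpha+o(1))N$. This gives (i).

The space $L$ contains $\delta N$ shifts of a response $\beta_0$. By Lemma 2.3 and Chebotarev's theorem, any $\delta N$ of the $\ell_k$ are independent on their span. This gives (ii).

For (iii), note that $|S_0\cap(S_0+h)|\ge\delta N$ whenever $h\in\Lambda$ and $|h|\le2n/3$. The map $B$ is invariant under simultaneous shifts. Hence, by Lemma 4.1(3), $B(L,L)$ contains $B(\tau^h\beta,\beta_0)$ for all responses $\beta$ and all but $O(1)$ such $h$. By Lemma 4.2(2), it contains $B(\tau^ma,\beta_0)$ for all but $o(N)$ values $m\in\mathbb Z_N$. By Lemma 2.3, these vectors span $\mathbb C^{(N-1)/2}$ as $m$ runs over all of $\mathbb Z_N$. Thus $\dim B(L,L)\ge(1/2-o(1))N$, which gives (iii).

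Now let $y$ have the power spectrum of $x$, and lie in a piece whose affine hull $A'$ has $\dim A'\le\dim A$. Since $x$ avoids proper algebraic subsets, $\tilde P(A_{\mathbb C})\subset\overline{\tilde P(A'_{\mathbb C})}$. By Proposition 4.3, $\tilde P$ has no nontrivial zero on the span of $A$, so the left side has dimension $\dim A$. The two irreducible sets are therefore equal. Dropping the coordinate $k=0$ and taking cones gives $\overline{P(L')}=P(L)$, where $L'\subset\mathcal H$ is spanned by $A'$.

Proposition 4.4 yields $y=Ux$ modulo constants. Almost surely $\hat x[k]\ne0$ for all $k\ne0$, and $x,y$ are real, so $\gamma_{-k}=\overline{\gamma_k}$. The points of $A$ that $U$ maps into $A'$ form an affine subspace containing $x$. Almost surely it is all of $A$, and so $UV\subset V'$ modulo constants. Proposition 4.5 now determines $U$. Finally $\hat y[0]=\pm\hat x[0]$, whence $y\sim x$. ∎

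## 5 Proof of Proposition 4.3

Fix a small $\varepsilon>0$ and put $k=\lfloor(1-\alpha-4\varepsilon)N\rfloor$. Let $v$ lie in the complex span of $A$ and have at most $k$ nonzero Fourier coefficients. We show that $v$ is constant for large $n$. There are exponentially many possible spectra, but reduction modulo $N$ treats them all at once.

**The linear system.** Since $\alpha<1$, there is a pattern whose affine map has an image spanning a proper subspace. Let $\kappa\ne0$ be a filter orthogonal to this image. Put $v'=\check\kappa v$ and $F'=\check\kappa F$, which is a generator of rate at most $\alpha$. By Lemma 2.3, it suffices to prove that $v'=0$. The vector $v'$ vanishes at the $\delta N$ points where the pattern occurs.

Let $Q$ be a cube with a corner at the origin. For $m$ in the bulk, let $E_m\subset\mathbb C^Q$ be the span of the image of the affine map that agrees with $F'|_{m+Q}$ near $z$. Then
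$$v'|_{m+Q}\in E_m.\tag{5.1}$$
The space $E_m$ is drawn from a finite list that depends only on $m$ modulo $\Lambda$, and each member has probability at least some $p>0$. Take $Q$ so large that $\mathbb E\dim E_m\le(\alpha+\varepsilon)|Q|$ for all $m$. We have $\pi(Q)\subset\{0,\dots,D-1\}$ with $D=o(N)$.

Write each space in these lists as the kernel of a matrix of full row rank. The entries, together with the inverse of one nonzero maximal minor of each matrix, generate a finitely generated ring $\mathcal O\subset\mathbb R$. A large prime $N$ is not a unit in $\mathcal O$, nor in its integral extension $\mathcal O[\omega]$. Fix a homomorphism from $\mathcal O[\omega]$ to a field $\Bbbk$ of characteristic $N$. It preserves the ranks of our matrices.

Let $W$ be the space of polynomials in $\Bbbk[T]$ of degree less than $k$ whose value tables satisfy all the reduced conditions (5.1). Call $m$ *settled* for a space of polynomials if, on $m+Q$, they satisfy the reduced equations of *every* member of the list for $m$.

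**Almost surely, all but $o(N)$ points are settled for $W$.** We use a sampling argument in the spirit of [15]. Fix a coset $C$ of $J\mathbb Z^d$, with $J$ a large constant. The sets of latent vectors that determine the patches $m+Q$, $m\in C$, are disjoint. All but $\varepsilon N$ of the conditions (5.1) involve none of these vectors. Let $W_0\supset W$ be the space defined by those conditions alone. By Lemma 4.1(2), applied to $F'$,
$$\sum_{m\in\mathbb Z_N}\dim W_0|_{m+Q}\le(\alpha+2\varepsilon+o(1))|Q|N<|Q|(N-k+1).$$
Lemma 2.1 gives $\dim W_0<D$.

Now reveal the spaces $E_m$, for bulk points $m\in C$, one at a time, and impose their equations. If $m$ is unsettled for the current space, the dimension drops with conditional probability at least $p$. A point that is unsettled for $W$ is unsettled at every stage. Hence the event that $\dim W_0<D$ and more than $\eta N$ points of $C$ are unsettled for $W$ has probability at most
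$$\Pr\big(\mathrm{Bin}(\lfloor\eta N\rfloor,p)<D\big).$$
This is exponentially small for each $\eta>0$. The claim follows from the Borel–Cantelli lemma, applied to each of the $J^d$ cosets.

**Every $f\in W$ has degree less than $|Q|-1$.** Otherwise, Taylor's formula and the Vandermonde determinant show that the polynomials $f(T+\pi(i))$, $i\in Q$, are independent. By Lemma 2.1,
$$\det\big(f(T+\pi(i)+sj)\big)_{i\in Q,\ 0\le j<|Q|}$$
is a nonzero polynomial of degree less than $k|Q|$.

For all but $o(N)$ points $m$, the points $m+(sj,0,\dots,0)$ with $0\le j<|Q|$ are all settled, and they share one list. At $T=\pi(m)$, every column then lies in the reduction of a member of that list of least dimension. This dimension is at most $(\alpha+\varepsilon)|Q|$. So the determinant has at least $(1-\alpha-\varepsilon-o(1))|Q|N$ zeros, counted with multiplicity. This exceeds its degree.

**Conclusion.** Write $v'$ in the form (2.1). The conditions (5.1), together with the vanishing of $v'$ at $\delta N$ points, form a linear system for $q$ over $\mathcal O[\omega]$. A solution of the reduced system gives a polynomial of bounded degree with $\delta N$ roots, so it is zero. The reduced matrix has full column rank, and hence so does the original one. Thus $v'=0$. ∎

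## 6 Proof of Proposition 4.4

### 6.1 Finite quadratic maps

The next lemma holds for arbitrary quadratic measurements. Comparing tangent spaces at two points of a fiber is familiar from rigidity theory [6], and the use of a fiberwise finite map to constrain a vector bundle is inspired by [1]. See [14] for other criteria for almost everywhere phase retrieval.

**Lemma 6.1.** *Let $P$ be a homogeneous quadratic map on a complex vector space $L\neq0$, with polarization $B$ and no nontrivial zero. Suppose that $\dim B(\Delta,L)>\dim\Delta$ for every nonzero subspace $\Delta\subset L$. Then the general fiber of $P$ is an orbit of the group $H=\{U\in\mathrm{GL}(L):P\circ U=P\}$.*

*Proof.* The map $P$ is finite onto the cone $Y=P(L)$, and it is a covering over a dense open set of smooth points. For $x$ above this set, the tangent space at $P(x)$ is $B(x,L)$. So the whole fiber through $x$ lies in the linear space
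$$G_x=\{y\in L:B(y,L)\subset B(x,L)\}.$$

In characteristic zero, the closure of a general fiber of the Gauss map is linear [10], [17, Theorem I.2.3]. That is, for general $x$, the smooth points of $Y$ with tangent space $B(x,L)$ are dense in a linear space $E_x$. General points of $G_x$ map into $E_x$, and the preimages of general points of $E_x$ lie in $G_x$. Thus $P(G_x)=E_x$, and the two spaces have the same dimension $\rho$. Since $B(x,\cdot)$ is injective,
$$B(x,G_x)=E_x.\tag{6.1}$$

Take a general plane $\Pi\subset L$. The spaces $G_x$ and $E_x$ depend rationally on $[x]\in\mathbb P(\Pi)=\mathbb P^1$, so they extend to subbundles of trivial bundles. Write
$$G=\bigoplus_{i=1}^\rho\mathcal O(-\mu_i),\qquad E=\bigoplus_{i=1}^\rho\mathcal O(-\nu_i),$$
with both sequences nonnegative and nondecreasing. By continuity, $B$ defines a bundle map $G\otimes G\to E$, and $P$ has no nontrivial zero on any fiber of $G$. Recall that a map $\mathcal O(-\mu)\to\mathcal O(-\nu)$ is zero unless $\nu\le\mu$.

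The first $i$ summands of $G$ are mapped by $P$ into the summands of $E$ with $\nu_j\le2\mu_i$. By finiteness there are at least $i$ of these, so $\nu_i\le2\mu_i$. On the other hand, the resultant of $\rho$ quadrics in $\rho$ variables [9, Chapter 13] is a nowhere vanishing section of
$$\big(\det E\otimes(\det G)^{-2}\big)^{\otimes2^{\rho-1}}.$$
Hence $\sum\nu_i=2\sum\mu_i$, and therefore $\nu_i=2\mu_i$ for all $i$.

By (6.1), the map $\mathcal O(-1)\otimes G\to E$ is generically surjective. This forces $2\mu_\rho\le\mu_\rho+1$. Thus, for some $j\ge0$,
$$G=\mathcal O^j\oplus\mathcal O(-1)^{\rho-j},\qquad E=\mathcal O^j\oplus\mathcal O(-2)^{\rho-j}.$$

Suppose $j>0$. The trivial summands are constant $j$-dimensional subspaces $\Delta_\Pi$ and $\Gamma_\Pi$. By degrees, $B(\Delta_\Pi,G_x)\subset\Gamma_\Pi$ for all nonzero $x\in\Pi$. Fix a general $x$ and a general plane $\Pi$ through it. The two subspaces vary continuously with nearby planes $\Pi'$ through $x$. Both $\Delta_\Pi$ and $\Delta_{\Pi'}$ lie in $G_x$, so
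$$B(\Delta_\Pi,\Delta_{\Pi'})\subset\Gamma_\Pi\cap\Gamma_{\Pi'}.$$
The left side has dimension at least $j$ when $\Pi'=\Pi$, and hence also nearby. So $\Gamma_{\Pi'}=\Gamma_\Pi$. Then $P$ maps $\Delta_\Pi+\Delta_{\Pi'}$ into a $j$-dimensional space, and finiteness gives $\Delta_{\Pi'}=\Delta_\Pi$. The planes $\Pi'$ span $L$, so $B(\Delta_\Pi,L)\subset\Gamma_\Pi$. This contradicts the hypothesis.

Hence $j=0$, and the bundles $G(1)$ and $E(2)$ are trivial. Let $x\in\Pi$ be general and let $P(y)=P(x)$. Some section of $G(1)$, which is a linear map $U_\Pi:\Pi\to L$, sends $x$ to $y$. The sections $P\circ U_\Pi$ and $P|_\Pi$ of $E(2)$ agree at $x$, so they are equal.

It follows that every local holomorphic map $\phi$ with $P\circ\phi=P$ is linear on a general plane through a general point. Its second derivative vanishes and it satisfies Euler's identity, so it is linear. It is injective because $P$ has no nontrivial zero. Thus $\phi\in H$. ∎

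### 6.2 The case of the power spectrum

By (i), $P$ has no nontrivial zero on $L$. We next verify the other hypothesis of Lemma 6.1.

**Lemma 6.2.** *Under (i)–(iii), $\dim B(\Delta,L)>\dim\Delta$ for every nonzero subspace $\Delta\subset L$.*

*Proof.* Suppose not, and put $j=\dim\Delta$. By finiteness, $\Gamma=B(\Delta,L)$ equals $P(\Delta)$ and has dimension $j$.

If the $k$-th coordinate vanishes on $\Gamma$, then $\ell_k$ and $\ell_{-k}$ vanish on $\Delta$, since they are independent on $L$. A nonzero vector of $\Delta$ can be given $j-1$ further zeros, so there are at most $(Z-j+1)/2$ such $k$. By (i), $N>Z+j+2$, so more than $j$ coordinates are nonzero on $\Gamma$. Choose a minimal dependent set $I$ among them. Then $|I|\ge2$, and
$$\sum_{k\in I}\lambda_k\big(\ell_k(v)\ell_{-k}(v')+\ell_{-k}(v)\ell_k(v')\big)=0\qquad(v\in\Delta,\ v'\in L),$$
with all $\lambda_k\neq0$.

Let $r_\Delta$ and $r_L$ be the ranks of the $2|I|$ forms $\ell_{\pm k}$, $k\in I$, on $\Delta$ and on $L$. The displayed bilinear form is nondegenerate on $\mathbb C^{2|I|}$, so $r_\Delta+r_L\le2|I|$. The projection of $P(\Delta)$ to the coordinates $I$ has dimension $|I|-1$, so $r_\Delta\ge|I|-1$. Hence $r_L\le|I|+1<2|I|$, and (ii) gives $|I|>Z-M+2$.

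If $r_L<M$, some nonzero vector of $L$ has at least
$$2|I|+M-r_L-1\ge M+|I|-2>Z$$
zeros, which is impossible. So $M=r_L\le r_\Delta+2\le j+2$. Then $\dim B(L,L)\le j+3\le M+3$, contradicting (iii). ∎

*Proof of Proposition 4.4.* By the two lemmas, the general fiber of $P|_L$ is an $H$-orbit. Unique factorization of $\ell_k\ell_{-k}$ shows that every $U\in H$ has the form (4.1).

If all $\epsilon_k=1$, eigenvectors of $U$ with different eigenvalues have disjoint spectra. By (i) this is impossible, so $U=\pm1$. If some $\epsilon_k=-1$, the same argument applies to $U^2$, which fixes $\ell_k$. In either case $U^2=1$.

Thus $H$ is a finite abelian group, and $L=\bigoplus_\chi L_\chi$ splits into joint eigenspaces. We have $B(L_\chi,L_{\chi'})=0$ for $\chi\ne\chi'$. Lemma 6.2 then shows that each nonzero $L_\chi$ has dimension at least two.

The entries of $x_\chi\otimes x_\chi$ are $H$-invariant. They therefore descend to rational functions on $Y=P(L)$, which are integral over $\mathbb C[Y]$. Their pullbacks under the dominant map $P:L'\to Y$ are rational and integral over $\mathbb C[L']$. So they are polynomials, homogeneous of degree two.

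These polynomials form a symmetric matrix of rank one. By unique factorization, it is either a quadratic form times a constant matrix, or $\psi_\chi\otimes\psi_\chi$ with $\psi_\chi:L'\to L_\chi$ linear. Dominance and $\dim L_\chi\ge2$ exclude the first option.

The map $\psi=\sum_\chi\psi_\chi$ satisfies $P\circ\psi=P$. It is surjective, since $P(\psi L')$ is dense in $Y$. Factoring the nonzero quadrics $\ell_k\ell_{-k}$ on $L'$ shows that each $\ell_k|_{L'}$ is a multiple of $\ell_{\pm k}\circ\psi$. So $\psi$ is also injective. The required maps are $\psi^{-1}U$ with $U\in H$. ∎

## 7 Proof of Proposition 4.5

We first show that $U$ is given by a quotient of two sparse filters. Independence of distant patterns then makes these filters local, and iterating $U$ shows that it is trivial.

### 7.1 Local subspaces

For finite-dimensional subspaces, put
$$\operatorname{dist}(X,X')=\dim(X+X')-\dim(X\cap X').$$
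This metric is subadditive under sums and does not increase under linear maps.

A sequence of subspaces $X\subset\mathbb R^N$ is *local* if $X$ is spanned by some shifts of filters from a fixed finite set, together with vectors supported on a set of size $o(N)$. The direction spaces of pieces are local, as are their reflections.

For an odd constant $R$, we tile all but $o(N)$ points of $\mathbb Z_N$ by cubes of side $R$ in the bulk. In what follows $R$ is fixed before $n\to\infty$, and the constants in $O(\cdot)$ do not depend on $R$.

**Lemma 7.1.** *Let $X$ be local. For a tile $Q$, let $X_Q$ be the span of the generating shifts supported in $Q$.*

1. *The space $\bigoplus_QX_Q$ has codimension $O(N/R)+o(N)$ in both $X$ and $\bigoplus_QX|_Q$.*
2. *Suppose $\dim X\le\theta N$ with $\theta<1$. For large $n$, there are a nonzero filter $\kappa$ of zero sum, taken from a finite list, and a set $S$ with $|S|\ge\delta N$, such that $\tau^m\kappa\perp X$ for all $m\in S$. The list and $\delta$ depend only on $\theta$ and the generating filters.*

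*Proof.* Only $O(R^{d-1})$ shifts of the filters meet a given tile without lying in it. The untiled points and the exceptional set account for $o(N)$ dimensions. This proves (1).

For (2), fix $R$ large. By (1), a positive fraction of the tiles avoid the exceptional set and satisfy $\dim X|_Q\le|Q|-2$. Up to translation, $X|_Q$ takes finitely many values on such tiles. Take the most frequent value, and choose $\kappa$ orthogonal to it and to the constants. ∎

Fix a long vector $w\in\Lambda$. For each response $\beta$, choose a pattern whose occurrence at $t$ forces both $\tau^t\beta$ and $\tau^{t+w}\beta$ to be Jacobian columns. Such a pattern exists by independence. Let $S_\beta$ be its set of occurrences and $p_\beta$ its probability. Let $a$ be the filter from Lemma 4.2.

**Lemma 7.2.** *Given a filter $\kappa$ and $\delta>0$, there is $K$ such that the following holds for large $n$. For every $g\in\mathbb R^N$ and every $S$ with $|S|\ge\delta N$, all but $K$ entries of $\check\kappa ag$ have square at most*
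$$\frac KN\sum_\beta\sum_{m\in S,\ t\in S_\beta}\langle\tau^m\kappa,\,g\,\tau^t\beta\rangle^2.$$

*Proof.* Put $G_\beta=\check\kappa g\beta$, $\nu_\beta(i)=|S\cap(S_\beta+i)|$ and $\nu_0(i)=|S\cap(S_0+i)|$. The sum in the statement equals $\sum_{\beta,i}\nu_\beta(i)G_\beta[i]^2$.

Let $\eta=\delta\min_\beta p_\beta/(4s^d)$, and let $I_\beta$ be the set of $i$ with $\nu_\beta(i)<p_\beta\nu_0(i)-\eta N$. Put $f=\mathbf 1_{S_\beta}-p_\beta\mathbf 1_{S_0}$. By Lemma 4.1, $\langle f,\tau^mf\rangle=o(N)$ uniformly outside a set of $O(1)$ shifts. Hence
$$|I_\beta|\eta N\le\Big|\Big\langle\mathbf 1_S,\sum_{i\in I_\beta}\tau^if\Big\rangle\Big|\le N\big(O(|I_\beta|)+o(1)|I_\beta|^2\big)^{1/2},$$
and so $|I_\beta|=O(1)$.

Now fix $i\in\mathbb Z_N$. There is $j\in\{0,\dots,s-1\}^d$ such that $m-i$ is a bulk point of $j+\Lambda$ for at least $\delta N/(2s^d)$ points $m\in S$. Write $\tau^ja=\sum\lambda_{\beta,t}\tau^t\beta$ as in Lemma 4.2. Then
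$$(\check\kappa ag)[i]=\sum\lambda_{\beta,t}\,G_\beta[i+j-t].$$
Each index $i'=i+j-t$ has $\nu_0(i')\ge\delta N/(2s^d)$. For all but $O(1)$ values of $i$, none of these indices lies in any $I_\beta$. In that case $\nu_\beta(i')\ge\eta N$, and the bound follows. ∎

### 7.2 Symmetries of the generator

A *block* of size $R$ is obtained as follows. Take a regular field and any cube of side $R$, form the span of the Jacobian columns supported in the cube, and translate the center of the cube to the origin.

Let $\varphi$ be a quotient of filters with $\varphi\check\varphi=1$. Consider an operation $\Phi v=\varphi v$ or $\Phi v=\varphi\check v$ on the fraction field of $\mathbb R[\mathbb Z^d]$. We call it a *symmetry* if for every block $X$, of any odd size $R$, there is a block $X'$ of the same size with
$$\operatorname{dist}(\Phi X,X')=O(R^{d-1}).$$
Symmetries depend only on $F$, and they are closed under composition.

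**Lemma 7.3.** *There is a nonzero filter $b$ such that every symmetry has the form $v\mapsto\pm\tau^mv$ or $v\mapsto\pm\tau^m(b/\check b)\check v$.*

*Proof.* Suppose multiplication by $\varphi=u/e$, in lowest terms, is a symmetry. Fix $j\ge1$ and a field satisfying Lemma 4.1. By Lemma 2.3, $\varphi^j$ acts on $\mathcal H$ as convolution with a real vector $g$ of zero sum, with $|\hat g[k]|=1$ for $k\ne0$.

The spaces $V_Q$ of Lemma 7.1 are translated blocks. Replace each one by the block supplied by the symmetry $\varphi^j$, and let $X^*$ be the sum of the new blocks. It is local and is generated by shifts of responses. Modulo constants,
$$\operatorname{dist}(gV,X^*)=O_j(N/R)+o(N).$$
For large $R$ this gives $\dim X^*\le N/2$. Apply Lemma 7.1(2) to $X^*$ to obtain $\kappa$ and $S$. The list of filters and $\delta$ are independent of $j$ and $R$.

The matrix $(\langle\tau^m\kappa,g\tau^t\beta\rangle)_{m\in S,\,t\in S_\beta}$ has rank at most $\operatorname{dist}(gV,X^*)$. It is a submatrix of a circulant matrix of norm at most $\|\kappa\|_1\|\beta\|_1$. So the sum of its squared entries is $O_j(N/R)+o(N)$. By Lemma 7.2, all but $K$ entries of $\check\kappa ag$ are $O_j(R^{-1/2})+o(1)$, with $K$ independent of $R$. All entries are bounded by $\|\check\kappa a\|_2$.

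Let $n\to\infty$ and then $R\to\infty$, along subsequences on which $\kappa$ is fixed and $(\check\kappa ag)\circ\pi$ converges pointwise on $\mathbb Z^d$. The limit $f$ has at most $K$ nonzero entries and satisfies $e^jf=\check\kappa au^j$. Therefore $e^j$ divides $\check\kappa a$.

This holds for every $j$, with $\kappa$ in a fixed finite list, so $e$ is a unit. Then $\varphi$ is a filter with $\varphi\check\varphi=1$, which means that it is a signed shift.

If $v\mapsto\varphi\check v$ and $v\mapsto\varphi'\check v$ are symmetries, their composition is multiplication by $\varphi'/\varphi$. So they agree up to a signed shift. Write $\varphi=u/e$ in lowest terms. The identity $u\check u=e\check e$ forces $u=\pm\tau^m\check e$, and we take $b=\check e$. If there is no reflecting symmetry, we take $b=1$. ∎

### 7.3 Completion of the proof

Fix a field satisfying Lemma 4.1, and let $b$ be as in Lemma 7.3. Suppose that Proposition 4.5 fails for infinitely many $n$. We pass to subsequences freely. Write $Uv=gv+h\check v$, where $g$ and $h$ are real, have zero sum, and satisfy $\hat g\hat h=0$.

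**Step 1: one of $g,h$ is zero, and the other is a sparse quotient.** We have
$$U\tau^wv-\tau^{-w}Uv=(\tau^w-\tau^{-w})gv.$$
For $v=\tau^t\beta$ with $t\in S_\beta$, the left side lies in $V'+\tau^{-w}V'$ modulo constants. This space is local, of dimension at most $(2\alpha+o(1))N$. Since $2\alpha<1$, Lemma 7.1(2) provides $\kappa$ and $S$.

Apply Lemma 7.2 to $(\tau^w-\tau^{-w})g$. The sum in that lemma is zero, so
$$u=eg,\qquad e=(\tau^w-\tau^{-w})\check\kappa a,$$
has $O(1)$ nonzero entries. We may assume that the nonzero filter $e$ is independent of $n$. By Lemma 2.3 and Chebotarev's theorem, either $g=0$ or $\hat g$ has $O(1)$ zeros.

Following $U$ by a reflection gives the same conclusions for $\check h$. Since $\hat g\hat h=0$, one of $g,h$ vanishes. After reflecting if necessary, we may assume that $|\hat g[k]|=1$ for $k\ne0$ and that
$$uV\subset eV'',\quad\text{with codimension at most one},\tag{7.1}$$
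where $V''$ is $V'$ or its reflection.

**Step 2: the support of $u$ is a single cluster.** Along a subsequence, $u=\sum_i\tau^{m_i}u_i$. Here the $u_i$ are nonzero filters supported in a fixed cube, and each difference $m_i-m_{i'}$ with $i\ne i'$ eventually leaves $\pi(Y)$ for every finite $Y$. Suppose there are at least two terms, and put $X_i=\tau^{m_i}u_iV$.

For all but $o(N)$ tiles $Q$, the cubes $Q-m_i$ lie in the bulk and are far apart. They involve disjoint sets of Jacobian columns, so
$$(uV)|_Q\supset(X_1+X_2)|_Q.\tag{7.2}$$
Multiplication by $u_2$ is injective on filters. The argument of Lemma 7.1(1) therefore gives
$$\sum_Q\dim X_2|_Q\ge\dim V-O(N/R)-o(N).\tag{7.3}$$
We show that $X_1$ contributes a further $\delta N$, with $\delta$ independent of $R$.

Since $\alpha<1$, there is a fixed pattern $\vartheta$, on a large cube, whose occurrence confines $u_2V$ to a proper subspace on a slightly smaller cube. So there is a filter $\kappa'\ne0$ of bounded support, depending on $u_2$, with $\tau^t\kappa'\perp u_2V$ for all $t\in S_\vartheta$.

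For $\delta N$ points $t\in S_0$, the point $t+m_2-m_1$ lies in the bulk and in one class $j+\Lambda$. By Lemma 4.2(1), there are a response $\beta$ and a bounded $i\in-j+\Lambda$ with $\langle\check u_1\kappa',\tau^i\beta\rangle\ne0$. Put $m=m_2-m_1+i$. Then $|S_0\cap(S_0-m)|\ge\delta N$. By Lemma 4.1(3), there are $\delta N$ points $t\in S_\vartheta$ with $t+m\in S_\beta$.

For each such $t$, the functional $\tau^{m_2+t}\kappa'$ annihilates $X_2$, but not the vector $\tau^{m_1+t+m}u_1\beta\in X_1$. Both are supported within bounded distance of $m_2+t$. Keep a positive fraction of these points whose neighborhoods are disjoint. All but $O(N/R)+o(N)$ of the neighborhoods lie inside a tile, and each of those adds one dimension there. Together with (7.2) and (7.3), this yields
$$\sum_Q\dim(uV)|_Q\ge\dim V+\delta N-O(N/R)-o(N).$$
But $eV''$ is local and has dimension at most $\dim V$. By (7.1) and Lemma 7.1(1), the left side is at most $\dim V+O(N/R)+o(N)$. For large $R$ this is a contradiction.

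Thus $u=\tau^mu_1$. Since $|\hat u|=|\hat e|$ and the supports are bounded, $u_1\check u_1=e\check e$ holds in $\mathbb R[\mathbb Z^d]$. By unique factorization, this equation has finitely many solutions supported in a fixed cube. So we may assume that $\varphi=u_1/e$ is independent of $n$.

**Step 3: $U$ is a shifted symmetry.** Let $X$ be any block, of size $R$. By Lemma 4.1(2), it occurs for our field on a positive fraction of all cubes $Q$ of that size. For large $n$, choose such a cube for which $Q$, $Q+m$ and $-(Q+m)$ all lie in the bulk.

Restrict the inclusion $u_1V\subset\tau^{-m}eV''$ to $Q$, and translate the center of $Q$ to the origin. The left side is within $O(R^{d-1})$ of $u_1X$. The right side is within $O(R^{d-1})$ of $eX''$, where $X''$ is a block if $V''=V'$ and a reflected block otherwise. By (7.1),
$$\operatorname{dist}(\varphi X,X'')=O(R^{d-1}).$$
Hence $v\mapsto\varphi v$ in the first case, and $v\mapsto\check\varphi\check v$ in the second, is a symmetry. The original operator $U$ is this symmetry followed by a cyclic shift. By Lemma 7.3 it has the asserted form, contrary to our assumption. ∎

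## 8 Future work

### 8.1 Other sampling grids

Primality is essential to our proof. For composite lengths, a vector with only a few nonzero entries can be a complex zero of the power spectrum, and then Lemma 6.1 does not apply. It would be valuable to extend that lemma to maps with a small base locus, and so to treat the standard transform on $\mathbb Z_n^d$.

### 8.2 Stability and computation

Theorem 1.1 is an asymptotic uniqueness statement. It gives no explicit image size, no stability constant and no efficient algorithm. A natural next step is a quantitative form of Proposition 2.2, which might extend the bi-Lipschitz theory of [2] to convolutional networks. We also do not know whether the rank condition can be removed for noninjective networks with $2c<s^d$.

## References

1. E. Amerik. On endomorphisms of projective bundles. *Manuscripta Math.* 111, 2003.
2. T. Amir, T. Bendory, N. Dym and D. Edidin. The stability of generalized phase retrieval problem over compact groups. arXiv:2505.04190.
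3. T. Bendory, N. Dym, D. Edidin and A. Suresh. Phase retrieval with semi-algebraic and ReLU neural network priors. arXiv preprint, 2023.
4. T. Bendory, N. Dym, D. Edidin and A. Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354.
5. T. Bendory and D. Edidin. Toward a mathematical theory of the crystallographic phase retrieval problem. *SIAM J. Math. Data Sci.* 2, 2020.
6. R. Connelly. Generic global rigidity. *Discrete Comput. Geom.* 33, 2005.
7. D. Edidin and A. Suresh. The generic crystallographic phase retrieval problem. arXiv:2307.06835.
8. P. E. Frenkel. Simple proof of Chebotarev's theorem on roots of unity. arXiv:math/0312398.
9. I. M. Gelfand, M. M. Kapranov and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants.* Birkhäuser, 1994.
10. P. Griffiths and J. Harris. Algebraic geometry and local differential geometry. *Ann. Sci. École Norm. Sup.* 12, 1979.
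11. V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica* 36, 2016.
12. P. Hand, O. Leong and V. Voroninski. Phase retrieval under a generative prior. *NeurIPS*, 2018.
13. M. H. Hayes. The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Trans. Acoust. Speech Signal Process.* 30, 1982.
14. M. Huang, Y. Rong, Y. Wang and Z. Xu. Almost everywhere generalized phase retrieval. arXiv:1909.08874.
15. D. R. Karger, P. N. Klein and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.
16. T. Tao. An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.* 12, 2005.
17. F. L. Zak. *Tangents and Secants of Algebraic Varieties.* American Mathematical Society, 1993.
18. R. Zhang and H. Zhang. Stability of sparse crystallographic phase retrieval. arXiv:2611.40405.
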